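# Asymptotically Exact Rate–Server Tradeoff for Linearly Separable Computing with Large Libraries and Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user requests $L$ linear combinations of $K$ subfunction outputs from $N$ servers, each of which evaluates at most $M$ subfunctions. For linear schemes without subpacketization, the worst-case communication cost over large fields is known to be of order $\min\{L,M\}K/M$, however many servers are used. We remove both restrictions and study libraries that are very large relative to $L$ and $M$.

For every integer $t\ge2$, every $\epsilon>0$ and all sufficiently large $K$, we show that evaluating each subfunction at most $t$ times suffices for a cost of at most $\left(\frac{t}{t-1}+\epsilon\right)\frac KM$. The scheme is linear, works over every field, and uses one task assignment for all demands. In particular, two copies of each dataset remove the dependence of the cost on $L$.

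For fields of size at least $K$, we prove a converse that holds for all assignments and all encoders and decoders. Together, these results determine the whole tradeoff between cost and number of servers, including its leading constant, in the limit where first $K$ and then $\min\{L,M\}$ tend to infinity. The library size and subpacketization required by this scheme are enormous. A second scheme needs only $K=M^t$ and has cost at most $tL^{1/t}K/M$.

**Index Terms.** Coded distributed computation, linearly separable functions, subpacketization, task assignment, communication–computation tradeoff.

## I. Introduction

A distributed computing system pays for the computations that its servers perform and for the symbols that they transmit. Coded computing exchanges the first resource for the second, since a task executed on several servers creates opportunities for coded transmissions [3]. A basic question for any computing model is how much communication a given amount of redundant computation can save.

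We ask this question for the $(K,L,M)$ problem of Namboodiri, Peter, Malak and Elia [1]. A user wants $L$ linear combinations, over $\mathbb F_q$, of $K$ subfunction outputs. Each of $N$ servers evaluates at most $M$ subfunctions. The rate $R$ is the total communication, in units of one output. We write
$$\nu=\frac{NM}{K},\qquad \lambda=\min\{L,M\},$$
so that $\nu$ measures the total computation. In the worst case $R\ge K/M$, because every output must influence the transmissions and each transmission involves at most $M$ outputs. With no redundancy, that is, with $\nu=1$, a disjoint assignment achieves $R=\lambda K/M$.

For linear schemes that do not split outputs into packets, the second value is close to optimal. When $q\ge K$, the converse in [1, Theorem 3] gives
$$R\ \ge\ \frac{LK}{L+M+\log_q\binom KM}\ \ge\ \frac{LK}{L+2M}\ \ge\ \frac{\lambda}{3}\cdot\frac KM \tag{1}$$
for every $N$. Within this class of schemes, redundancy saves at most a factor of three.

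We show that the unrestricted problem behaves very differently when the library is large. Let $\psi:[1,\infty)\to\mathbb R$ be the function that is linear between consecutive integers and satisfies
$$\psi(1)=\lambda,\qquad \psi(t)=\frac{t}{t-1}\quad(t=2,3,\dots). \tag{2}$$
For $q\ge K$, the optimal rate is asymptotic to $\psi(\nu)K/M$, as first $K\to\infty$ and then $\lambda\to\infty$. Doubling the computation therefore lowers the rate from $\lambda K/M$ to about $2K/M$. All further redundancy saves at most another factor of two.

### A. Related Works

The closest work is [1]. Besides (1), it gives a scheme of rate $\min\{K,L\lceil K/(L+M-1)\rceil\}$ and an achievable tradeoff between $R$ and $N$. Its multi-user extension [2] also assumes linear transmission and decoding.

Linearly separable computation was formulated by Wan, Sun, Ji and Caire [4]. Later works treat cyclic assignments [5], [7] and prescribed heterogeneous assignments [6], and they do split outputs into packets. Splitting alone does not produce our gain. In the cyclic assignment with $N=K$, any $L$ consecutive datasets lie on at most $L+M-1$ servers, so the cut-set bound already forces $R\ge LK/(L+M-1)$ for generic demands.

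With a fixed assignment, the problem is an instance of network function computation [8]. Recent results cover three-source systems [9], three-layer networks with cyclic access [10], and generic linear observations of equal dimension [11]. In these works the observations of the encoders are given, whereas we design them. Our converse starts from the cut-set inequality of [8], which is also the idea behind the covering bound in [1].

Our schemes draw on ideas from three other areas.

- Their elementary step is a transposed form of the coded caching delivery of Maddah-Ali and Niesen [12], as used for linear demands in [13].
- We use a random set of helping servers whose distribution does not depend on the dataset being helped. This resembles query privacy in private information retrieval, where $t/(t-1)$ is the limiting download cost for $t$ databases [14].
- We build finite groups by induction on the number of generators, in the spirit of Otto [15] and of Januszkiewicz and Świątkowski [16]. The semidirect product in the induction step is modelled on the Magnus embedding [17].

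The proofs below use no result from these three areas.

### B. Contributions

- **Scheme 1 (Theorem 1).** For each $t\ge2$ and suitable large $K$, we place each dataset on $t$ servers so that, for every demand, each server sends at most $\frac1{t-1}+\epsilon$ units. The servers first send parity checks that do not depend on the demand. The assignment is designed so that sums of these checks form an arbitrarily deep hierarchy of further checks, at no extra cost. This makes the demand-dependent communication negligible. The library size comes from an Ackermann-type recursion, so the result concerns fundamental limits and is not a practical design.
- **Scheme 2 (Theorem 2).** When $M^t$ divides $K$, a grid assignment with $tK/M$ servers achieves $R\le tL^{1/t}K/M$. An unbounded gain over (1) thus occurs already for libraries of polynomial size.
- **Converse (Theorem 3).** For $q\ge K$, every scheme satisfies $R\ge\left(1-O(\lambda^{-1/2})\right)\psi(\nu)K/M$ on the worst-case demand. For $\nu\ge2$ the error term is $O(1/\lambda)$. The bound holds for every $K$. It allows nonlinear codes, any subpacketization, and irregular assignments that depend on the demand.
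- **Tradeoff (Theorem 4).** For $q\ge K$ and $K$ sufficiently large in terms of $L$ and $M$, the upper and lower bounds agree for all $N$, up to a factor that tends to one as $\lambda\to\infty$.

### C. Organization

Section II gives the model. Section III presents the two schemes and Section IV the converse. Section V combines them into the tradeoff, and Section VI concludes.

### D. Notations and Definitions

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The family of $g$-subsets of $[n]$ is $\binom{[n]}{g}$. In a group, $1$ is the identity and $\langle Y\rangle$ is the subgroup generated by $Y$. Datasets are indexed by $k$ and servers by $a$ or $b$.

## II. System Model and Problem Formulation

There are $K$ datasets $W_1,\dots,W_K$. The output of the $k$-th subfunction is
$$f_k(W_k)=(x_{k,1},\dots,x_{k,T})\in\mathbb F_q^T .$$
Its entries are called *packets* and may take arbitrary values. The system has the same three phases as in [1].

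*Demand phase.* The user announces $\mathbf D=[\mathbf d_1,\dots,\mathbf d_K]\in\mathbb F_q^{L\times K}$, where $L\le K$. It wants $\sum_k\mathbf d_kx_{k,\tau}$ for every $\tau\in[T]$.

*Computing phase.* Server $a\in[N]$ evaluates the subfunctions in a set $\mathcal M_a\subseteq[K]$ with $|\mathcal M_a|\le M$. We say that it *holds* these datasets and their packets. The set of servers holding dataset $k$ is $\mathcal S_k$.

*Communication phase.* Server $a$ sends an arbitrary function of its packets, with values in a finite set $\mathcal X_a$. The user must decode without error for all values of the packets. The *load* of server $a$ and the *rate* are
$$r_a=\frac{\log_q|\mathcal X_a|}{T},\qquad R=\sum_{a\in[N]} r_a .$$
In a linear scheme, $r_a$ is the number of transmitted symbols divided by $T$. This also defines the rate of a linear scheme over an infinite field.

For $NM\ge K$, the optimal worst-case rate is
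$$R^*(K,L,M,N)=\max_{\mathbf D}\ \inf R .$$
The infimum is over $T$, the assignment, the encoders and the decoder, all of which may depend on $\mathbf D$. By repetition and zero padding, a scheme for one value of $T$ applies to all sufficiently long outputs with arbitrarily small loss. The schemes of [1] are the linear schemes with $T=1$, applied to each symbol separately.

## III. Achievability

Both schemes have two parts. First, the servers send fixed linear combinations of their packets. Then, for each packet position, a small set of servers sends what the user still lacks.

Suppose that each dataset has $T_0$ packets. A *check* of server $a$ is a linear combination of packets held by $a$. Fix a collection of checks, $c_a$ of them at server $a$. A set $\mathcal Q$ of servers *resolves* a linear form in the packets if that form is a linear combination of the fixed checks and of the packets held by $\mathcal Q$.

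**Lemma 1.** *Let $\sigma$ be uniform on a finite set $\Sigma$, and let $\mathcal Q(\sigma)$ be a set of servers. Suppose that for every dataset $k$ there is a map $\pi_k$ from $\Sigma$ to the packets of $k$ such that*

1. *$\pi_k(\sigma)$ is uniformly distributed on the $T_0$ packets of $k$;*
2. *$\mathcal Q(\sigma)$ resolves $\pi_k(\sigma)$ for every $\sigma$.*

*Then every demand has a linear scheme with $T=|\Sigma|$ and loads*
$$r_a=\frac{c_a}{T_0}+L\Pr[a\in\mathcal Q(\sigma)]. \tag{3}$$

*Proof.* Index the $T$ symbols of each output by $\Sigma$. The map $\pi_k$ takes each value exactly $T/T_0$ times. We can therefore arrange the symbols of dataset $k$ into $T/T_0$ numbered batches of $T_0$ packets, with $x_{k,\sigma}$ playing the role of packet $\pi_k(\sigma)$ in its batch. Each server sends its checks once for every batch number. This gives the first term of (3).

By the second hypothesis,
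$$x_{k,\sigma}=u_{k,\sigma}+\sum_{a\in\mathcal Q(\sigma)}v_{k,\sigma,a},$$
where the user can compute $u_{k,\sigma}$ from the checks and server $a$ can compute $v_{k,\sigma,a}$. For every $\sigma$, each $a\in\mathcal Q(\sigma)$ sends the $L$ symbols $\sum_k\mathbf d_kv_{k,\sigma,a}$. This gives the second term. The user adds these vectors to $\sum_k\mathbf d_ku_{k,\sigma}$ and obtains $\sum_k\mathbf d_kx_{k,\sigma}$. ∎

### A. Scheme 1: An Asymptotically Optimal Scheme

**Theorem 1.** *Let $L,M\ge1$, $t\ge2$ and $\epsilon\in(0,1)$. There are integers $K_0$ and $T$, depending only on these parameters, with the following property. For every multiple $K$ of $K_0$, there is an assignment on $N=tK/M$ servers, with each dataset on exactly $t$ servers, such that every demand over every field has a linear scheme with $T$ packets and*
$$r_a\le\frac1{t-1}+\epsilon\qquad\text{for all }a\in[N].$$
*In particular, $R\le\left(\frac t{t-1}+t\epsilon\right)\frac KM$.*

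*Proof.* It suffices to treat one library size $K_0$. A larger library is split into blocks of that size on disjoint sets of servers, and the user adds the results. We first construct the assignment, then the checks, and finally the resolving sets.

#### 1) Task assignment

Suppose that every dataset is on exactly $t$ servers. A set $\mathcal P$ of servers is a *cell* if $|\mathcal P\cap\mathcal S_k|\in\{0,1,t\}$ for all $k$. Its *boundary* is
$$\partial\mathcal P=\{k:|\mathcal P\cap\mathcal S_k|=1\}.$$

**Lemma 2.** *For all $t\ge2$ and $M,m\ge1$, there is a finite assignment in which every server holds exactly $M$ datasets and every dataset is on exactly $t$ servers, together with labelings $\ell_1,\dots,\ell_m$ of the datasets, such that the following hold.*

- **(P1)** *The label $\ell_i(k)$ determines $\ell_1(k),\dots,\ell_{i-1}(k)$.*
- **(P2)** *For every $i\in[m]$, every $k$ and every $a\in\mathcal S_k$, there is a cell $\mathcal P_i(k,a)$ that meets $\mathcal S_k$ exactly in $a$. The datasets in its boundary all agree in $\ell_1,\dots,\ell_{i-1}$ and have pairwise distinct labels $\ell_i$.*

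**Example 1.** Let $t=M=m=2$. Index servers and datasets by $\mathbb Z_8$, and put dataset $k$ on servers $k$ and $k+1$. Let $\ell_1(k)=k\bmod2$ and $\ell_2(k)=k\bmod4$. Single servers are the cells for $i=1$, and pairs of adjacent servers are the cells for $i=2$. For instance, the cell $\{k+1,k+2\}$ has boundary $\{k,k+2\}$. Longer cycles give larger $m$ when $M=2$. The difficulty is to make $M$ and $m$ large together.

We obtain the general assignment from a family of finite groups. For a finite alphabet $X$, let $\mathsf F(X)$ be the group generated by $X$ subject only to the relations $s^t=1$ for $s\in X$. Each of its elements is represented by a word over $X$. A *substitution* is a map $\phi:X\to Y\cup\{1\}$, applied to words letter by letter. It may rename, identify or erase letters.

**Lemma 3.** *There are finite quotients $\mathsf G_j(X)$ of $\mathsf F(X)$, for all $j\ge0$ and all finite alphabets $X$, with the following properties.*

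- **(G1)** *Every substitution $X\to Y\cup\{1\}$ induces a homomorphism $\mathsf G_j(X)\to\mathsf G_j(Y)$.*
- **(G2)** *Let $j\ge1$. For a word $u$, let $\rho_s(u)\in\mathsf G_j(X\setminus\{s\})$ be the element obtained by erasing the letter $s$. Put*
$$X^+=\{(s,\gamma):s\in X,\ \gamma\in\mathsf G_j(X\setminus\{s\})\}.$$
*For $u=s_1\cdots s_p$, let $u^+$ be the word over $X^+$ whose $i$-th letter is $(s_i,\rho_{s_i}(s_1\cdots s_{i-1}))$. Then*
$$u=v\text{ in }\mathsf G_j(X)\iff u^+=v^+\text{ in }\mathsf G_{j-1}(X^+).$$
- **(G3)** *Words that are equal in $\mathsf G_j(X)$ contain each letter equally often modulo $t$.*

*Proof of Lemma 3.* Let $\mathsf G_0(X)=\mathbb Z_t^X$, which satisfies (G1) and (G3). Fix $j\ge1$, and assume that $\mathsf G_{j-1}$ has been constructed for all finite alphabets. We construct $\mathsf G_j$ by induction on the alphabet size, starting from the trivial group for the empty alphabet.

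Assume that $\mathsf G_j$ is defined, and satisfies (G1) and (G2), on alphabets of size less than $n$. Let $|X|=n$. The alphabet $X^+$ and the words $u^+$ are already defined, because they involve $\mathsf G_j$ only on alphabets of size $n-1$.

The finite group $\mathsf H=\prod_{s\in X}\mathsf G_j(X\setminus\{s\})$ permutes $X^+$ by $h\cdot(s,\gamma)=(s,h_s\gamma)$. By (G1) for $j-1$, it acts on $\mathsf G_{j-1}(X^+)$ by automorphisms. Put $\rho(u)=(\rho_s(u))_{s\in X}$. The definition of $u^+$ gives
$$(uv)^+=u^+\,\big(\rho(u)\cdot v^+\big).$$
Hence $\Theta(u)=(u^+,\rho(u))$ is a multiplicative map from words to the finite group $\mathsf G_{j-1}(X^+)\rtimes\mathsf H$. Also $\Theta(s^t)=((s,1)^t,1)=1$. So $\Theta$ induces a homomorphism on $\mathsf F(X)$, and we define $\mathsf G_j(X)$ to be its image.

Next let $\phi:Z\to Y\cup\{1\}$ be a substitution with $|Z|,|Y|\le n$. Suppose that $\phi(s)=y\in Y$. Applying $\phi$ and then erasing $y$ is a substitution that erases $s$. By induction it gives a homomorphism
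$$\phi_s:\mathsf G_j(Z\setminus\{s\})\to\mathsf G_j(Y\setminus\{y\}),\qquad\text{with}\quad \rho_y(\phi(u))=\phi_s(\rho_s(u)).$$
Define a substitution $\phi^+:Z^+\to Y^+\cup\{1\}$ by $\phi^+(s,\gamma)=(\phi(s),\phi_s(\gamma))$ if $\phi(s)\ne1$, and by $\phi^+(s,\gamma)=1$ otherwise. Then $\phi(u)^+=\phi^+(u^+)$, letter by letter. By (G1) for $j-1$,
$$u^+=v^+\text{ in }\mathsf G_{j-1}(Z^+)\ \Longrightarrow\ \phi(u)^+=\phi(v)^+\text{ in }\mathsf G_{j-1}(Y^+). \tag{4}$$

Apply (4) with $Z=X$ and $Y=X\setminus\{s\}$, where $\phi$ erases $s$. By (G2) for $Y$, the equality $u^+=v^+$ implies $\rho_s(u)=\rho_s(v)$. Thus the first coordinate of $\Theta$ determines the second, which proves (G2) for $X$. Now that (G2) holds on all alphabets of size at most $n$, statement (4) is exactly (G1) for these alphabets. This completes the induction on $n$.

Finally, the number of occurrences of $s$ in $u$ equals the number of letters of the form $(s,\gamma)$ in $u^+$. So (G3) follows from (G2) and from (G3) for $j-1$. ∎

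*Proof of Lemma 2.* Define an assignment $\mathcal A_j(X)$ as follows. Its servers are the elements of $\mathsf G_j(X)$. For each letter $s$ and each left coset $a\langle s\rangle$ there is one dataset, held by the elements of that coset. We call $s$ the letter of this dataset. By (G3), each such coset has $t$ elements. Each server holds $|X|$ datasets, one for each letter.

For $j\ge1$, (G2) shows that $a\mapsto a^+$ is a well-defined injection from the servers of $\mathcal A_j(X)$ to those of $\mathcal A_{j-1}(X^+)$. Since $\rho_s(as)=\rho_s(a)$, we have
$$(as^e)^+=a^+\,(s,\rho_s(a))^e\qquad(e\ge0).$$
The injection therefore maps the servers of the dataset $a\langle s\rangle$ onto the servers of a dataset with letter $(s,\rho_s(a))$.

Start with $|X_1|=M$ and iterate to obtain embeddings
$$\mathcal A_{m-1}(X_1)\hookrightarrow\mathcal A_{m-2}(X_2)\hookrightarrow\cdots\hookrightarrow\mathcal A_0(X_m).$$
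Here $X_{i+1}=X_i^+$ is formed using $\mathsf G_{m-i}$. Our assignment is the first one in this chain. Let $\ell_i(k)\in X_i$ be the letter of the image of dataset $k$ in the $i$-th assignment. The first coordinate of $\ell_{i+1}(k)$ is $\ell_i(k)$, which gives (P1).

For (P2) with $i=1$, take the cell $\{a\}$. For $i\ge2$, work in the $(i-1)$-th assignment. Let $\bar a$ be the image of $a$, let $s=\ell_{i-1}(k)$, and put
$$\bar{\mathcal P}=\bar a\,\langle X_{i-1}\setminus\{s\}\rangle .$$
A dataset whose letter is not $s$ has all or none of its servers in $\bar{\mathcal P}$. A dataset with letter $s$ has at most one server there. Indeed, the number of occurrences of $s$ modulo $t$ is constant on $\bar{\mathcal P}$ and takes $t$ different values on a coset of $\langle s\rangle$. So $\bar{\mathcal P}$ is a cell, and all its boundary datasets have letter $s$.

In the next assignment, the boundary dataset at $b\in\bar{\mathcal P}$ receives the letter $(s,\rho_s(b))$. By (G1), inclusion of alphabets gives a homomorphism from $\mathsf G_{m-i+1}(X_{i-1}\setminus\{s\})$ onto $\langle X_{i-1}\setminus\{s\}\rangle$. Its composition with $\rho_s$ is the identity. Hence the homomorphism $\rho_s$ is injective on this subgroup, and so on $\bar{\mathcal P}$. The new letters of the boundary datasets are therefore distinct. The preimage of $\bar{\mathcal P}$ in the first assignment is the required cell. ∎

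We continue with the proof of Theorem 1. Set
$$n=1+\lceil2/\epsilon\rceil,\qquad m=\lceil n\ln(2LM/\epsilon)\rceil .$$
Use the assignment of Lemma 2, and let $K_0$ be its number of datasets.

#### 2) Packets and checks

A *pattern* is a vector $\omega\in[n]^{K_0}$. Dataset $k$ is *absent* from $\omega$ if $\omega_k=1$, and *present* otherwise. Each dataset has $t-1$ packets for every pattern in which it is present. Thus
$$T_0=(t-1)(n-1)n^{K_0-1}.$$

Fix an order on each $\mathcal S_k$, and define linear forms $y_{\omega,k,a}$ for $a\in\mathcal S_k$. If $k$ is absent from $\omega$, all of them are zero. Otherwise the first $t-1$ of them are the packets of $k$ for $\omega$, and the last is minus their sum. In both cases $\sum_{a\in\mathcal S_k}y_{\omega,k,a}=0$.

Server $a$ has one check for each pattern,
$$z_{\omega,a}=\sum_{k\in\mathcal M_a}y_{\omega,k,a}.$$
Therefore
$$\frac{c_a}{T_0}=\frac{n}{(n-1)(t-1)}\le\frac1{t-1}+\frac\epsilon2 . \tag{5}$$

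When the checks are summed over a cell $\mathcal P$, the datasets lying inside the cell cancel. Writing $a_k$ for the unique server in $\mathcal P\cap\mathcal S_k$ when $k\in\partial\mathcal P$, we get
$$\sum_{a\in\mathcal P}z_{\omega,a}=\sum_{k\in\partial\mathcal P}y_{\omega,k,a_k}. \tag{6}$$

#### 3) Resolving sets

Regard labels at different levels as different objects. Give each label $\ell$ an independent uniform value $\mu(\ell)\in[n]$, and call $\ell$ *marked* if $\mu(\ell)=1$. Let $\mathcal Q$ consist of all servers that hold a dataset none of whose $m$ labels is marked. Then
$$\Pr[a\in\mathcal Q]\le M(1-1/n)^m\le\frac{\epsilon}{2L}. \tag{7}$$

To apply Lemma 1, let $\sigma=(\mu,\omega',j,c)$. Its components are independent, with $\omega'$ uniform on $[n]^{K_0}$, $j$ uniform on $[t-1]$, and $c$ uniform on $[n]\setminus\{1\}$.

Fix a dataset $k_0$, and let $a_0$ be its $j$-th server. We build a pattern $\omega$ by starting from $\omega'$, setting $\omega_{k_0}=c$, and running $\mathrm{Visit}(k_0,a_0,1)$.

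> **Procedure $\mathrm{Visit}(k,a,i_0)$.**
>
> 1. Read $\mu(\ell_i(k))$ for $i=i_0,\dots,m$ until a marked label is found. If there is none, stop. Otherwise let $i$ be its level.
> 2. For each $k'\in\partial\mathcal P_i(k,a)\setminus\{k\}$, in a fixed order, read $\mu(\ell_i(k'))$ and set $\omega_{k'}$ to this value. If the value is not $1$, run $\mathrm{Visit}(k',a',i+1)$, where $a'$ is the server of $k'$ in $\mathcal P_i(k,a)$.

The procedure terminates because its third argument increases in each nested call and never exceeds $m+1$. Define $\pi_{k_0}(\sigma)=y_{\omega,k_0,a_0}$, where $\omega$ is the final pattern. It remains to prove two claims.

*Claim 1: $\pi_{k_0}(\sigma)$ is a uniformly distributed packet of $k_0$.*

Let $\mathcal C$ be the set of datasets that agree with $k$ in $\ell_1,\dots,\ell_{i_0-1}$. We show by downward induction on $i_0$ that $\mathrm{Visit}(k,a,i_0)$, including its nested calls,

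- sets only coordinates in $\mathcal C\setminus\{k\}$, each at most once;
- reads only labels of datasets in $\mathcal C$ at levels at least $i_0$, each at most once.

This is clear if the call stops in Step 1. Otherwise, by (P2), the boundary datasets, including $k$, lie in $\mathcal C$ and have pairwise distinct labels at level $i$. By induction, the nested call for $k'$ sets only datasets other than $k'$ that carry the label $\ell_i(k')$. It reads only labels above level $i$ of datasets carrying that label. By (P1), different nested calls thus involve disjoint sets of datasets and of labels. They also avoid $k$, and everything read or set directly by the parent call. This completes the induction.

Consequently $\omega_{k_0}=c\ne1$ is never overwritten, and each overwritten coordinate receives a previously unread value of $\mu$. Conditional on $j$, $c$ and the history of the procedure, that value is uniform on $[n]$.

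The law of the final pattern is therefore unchanged if Step 2 instead reads the so far unused value $\omega'_{k'}$ and treats it as $\mu(\ell_i(k'))$. In that version the final pattern equals $\omega'$ outside $k_0$. Hence, for each $j$, the pattern $\omega$ is uniform among the patterns in which $k_0$ is present. Since $j$ is uniform, the claim follows.

*Claim 2: For every call $\mathrm{Visit}(k,a,i_0)$ that is made, $\mathcal Q$ resolves $y_{\omega,k,a}$.*

Whenever a call is made, the labels $\ell_1(k),\dots,\ell_{i_0-1}(k)$ are unmarked. This is vacuous for the first call, and Step 2 preserves it by (P2).

We again use downward induction on $i_0$. If the call stops in Step 1, no label of $k$ is marked. Then $a\in\mathcal Q$, and $a$ can compute $y_{\omega,k,a}$.

Otherwise apply (6) to $\mathcal P_i(k,a)$. It expresses $y_{\omega,k,a}$ through checks and the forms $y_{\omega,k',a'}$ of the other boundary datasets. If $\ell_i(k')$ is marked, then $\omega_{k'}$ was set to $1$ and is never changed again, so $y_{\omega,k',a'}=0$. If it is unmarked, a nested call was made, and $y_{\omega,k',a'}$ is resolved by induction. This proves the claim.

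Lemma 1 now applies. Substituting (5) and (7) in (3) gives $r_a\le\frac1{t-1}+\epsilon$. No step depends on the field. This completes the proof of Theorem 1. ∎

**Remark 1.** The user obtains the sums (6) for all $m$ levels from the same transmitted checks. Increasing $m$ therefore reduces (7) without changing (5). This is why $L$ affects the size of the construction but not its limiting rate.

### B. Scheme 2: A Scheme for Smaller Libraries

**Theorem 2.** *Let $t\ge2$, and let $M^t$ divide $K$. There is an assignment on $N=tK/M$ servers such that, for every integer $0\le g\le M$, every demand over every field has a linear scheme with $T=\binom Mg^{t-1}$ and*
$$R=\left[(t-1)\frac{M-g}{g+1}+L\left(\frac gM\right)^{t-1}\right]\frac KM . \tag{8}$$
*For $g=\lfloor ML^{-1/t}\rfloor$, this rate is at most $tL^{1/t}K/M$.*

*Proof.* It suffices to treat $K=M^t$. The datasets are the points $k\in[M]^t$, and the servers are the $tM^{t-1}$ axis-parallel lines. Packets are indexed by
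$$\sigma=(S_1,\dots,S_{t-1})\in\Sigma=\binom{[M]}{g}^{t-1}.$$

Fix a direction $i\le t-1$, a line in that direction, the sets $S_j$ for $j\ne i$, and a $(g+1)$-subset $U\subseteq[M]$. The corresponding check of that line has one term for each $u\in U$. This term is the packet with $S_i=U\setminus\{u\}$ of the point on the line with $k_i=u$. Each line in these directions therefore has
$$\frac{c_a}{T_0}=\binom M{g+1}\Big/\binom Mg=\frac{M-g}{g+1}.$$
Lines in direction $t$ have no checks.

Let $\mathcal Q(\sigma)$ consist of the $g^{t-1}$ lines in direction $t$ whose fixed coordinates lie in $S_1\times\dots\times S_{t-1}$. We show by downward induction on $i\in[t]$ that $\mathcal Q(\sigma)$ resolves every packet $x_{k,\sigma'}$ satisfying
$$k_j\in S_j\quad(j<i),\qquad S'_j=S_j\quad(i\le j\le t-1). \tag{9}$$
For $i=t$, such a packet is held by $\mathcal Q(\sigma)$. Let $i<t$. If $k_i\in S_i$, the packet satisfies (9) for $i+1$. Otherwise it occurs in a check in direction $i$ with $U=S_i\cup\{k_i\}$, and every other term of that check satisfies (9) for $i+1$. In either case it is resolved.

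The case $i=1$ shows that $\mathcal Q(\sigma)$ resolves $x_{k,\sigma}$ for all $k$. Lemma 1 with $\pi_k(\sigma)=x_{k,\sigma}$ gives (8). The last assertion follows from $g\le ML^{-1/t}<g+1$. ∎

**Example 2.** Let $K=10^4$, $L=M=100$ and $q\ge K$. The first scheme of [1] has rate $5100$ and uses $5100$ servers. By (1), every linear scheme without subpacketization has worst-case rate above $3333$. Theorem 2 with $t=2$ uses $200$ servers. Its rate is $2725$ for $g=3$ and $1810$ for $g=9$.

## IV. Converse

**Theorem 3.** *Let $q\ge K$ and $\nu=NM/K\ge1$. Then*
$$R^*(K,L,M,N)\ \ge\ \frac{\psi(\nu)}{1+2/\lfloor\sqrt\lambda\rfloor}\cdot\frac KM . \tag{10}$$
*If $\nu\ge2$, then more strongly*
$$R^*(K,L,M,N)\ \ge\ \frac{\psi(\nu)}{1+2/\lambda}\cdot\frac KM . \tag{11}$$

*Proof.* Let $\mathbf D$ be a Vandermonde matrix with distinct nodes, so that every set of at most $L$ columns is independent. Consider any scheme for this demand.

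Let $\mathcal L\subseteq[K]$ have size at most $L$, and fix the outputs outside $\mathcal L$. The requested values still take $q^{T|\mathcal L|}$ different values. Only servers holding a dataset of $\mathcal L$ can change their messages. Hence
$$\sum_{a:\ \mathcal M_a\cap\mathcal L\ne\varnothing}r_a\ \ge\ |\mathcal L| . \tag{12}$$
Put $t_k=|\mathcal S_k|$ and $\beta_k=\sum_{a\in\mathcal S_k}r_a$. By (12), $\beta_k\ge1$, and so $t_k\ge1$. Counting server–dataset pairs gives
$$\sum_kt_k\le\nu K,\qquad K\le\sum_k\beta_k\le MR . \tag{13}$$

#### 1) Case 1 ($\nu\ge2$)

Let $a(k)$ be a server of largest load in $\mathcal S_k$, and define
$$\delta_k=\big(1-\beta_k+r_{a(k)}\big)_+ .$$
Fix a server $a$. Let $\mathcal L$ be a set of at most $\lambda$ datasets with $a(k)=a$ and $\delta_k>0$. Inequality (12) gives $r_a+\sum_{k\in\mathcal L}(\beta_k-r_a)\ge|\mathcal L|$, that is, $\sum_{k\in\mathcal L}\delta_k\le r_a$.

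At most $M$ datasets have $a(k)=a$. Choosing the largest values $\delta_k$ among them shows that their total is at most $(M/\lambda)r_a$. Summing over servers,
$$\sum_k\delta_k\le\frac{MR}{\lambda}. \tag{14}$$

If $t_k\ge2$, then $\beta_k(1-1/t_k)\ge\beta_k-r_{a(k)}\ge1-\delta_k$, and hence
$$\beta_k+2\delta_k\ge\frac{t_k}{t_k-1}.$$
If $t_k=1$, then $\delta_k=1$, and hence $\beta_k+2\delta_k\ge3$.

Let $t=\lfloor\nu\rfloor$, and let $\varphi$ be the affine function that agrees with $\psi$ on $[t,t+1]$. It is decreasing, and $\varphi(1)=\frac t{t-1}+\frac1t<3$. By convexity, $\varphi(j)\le j/(j-1)$ for all integers $j\ge2$. Thus $\beta_k+2\delta_k\ge\varphi(t_k)$ for every $k$. By (13) and (14),
$$\left(1+\frac2\lambda\right)MR\ \ge\ \sum_k\varphi(t_k)\ \ge\ K\varphi(\nu)=K\psi(\nu).$$
This proves (11), which implies (10) in this case.

#### 2) Case 2 ($1\le\nu<2$)

Put $h=\lfloor\sqrt\lambda\rfloor$. If $\lambda\le3$, then $h=1$ and $\psi(\nu)\le3$, so (10) follows from (13). Assume that $\lambda\ge4$.

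Let $e_a$ be the number of datasets held by server $a$ alone. Let $p_a$ be the number held by $a$ and exactly one other server. By (12),
$$r_a\ge\min\{e_a,L\}\ge\frac{\lambda e_a}{M}.$$
Define $\eta_a=(e_a+1-r_a)_+$ if $e_a<h$, and $\eta_a=0$ otherwise. Then $0\le\eta_a\le1$.

If $e_a\ge h$, then $r_a\ge h$, so $(1+1/h)r_a\ge\lambda e_a/M+1$. If $e_a<h$, then $r_a\ge e_a+1-\eta_a$. Since $p_a\le M$ and $\lambda\le M$, in both cases
$$\left(1+\frac1h\right)Mr_a\ \ge\ \lambda e_a+p_a(1-\eta_a). \tag{15}$$

We next bound $\sum_bp_b\eta_b$. Fix a server $a$, and choose $j\le h$ datasets whose server sets have the form $\{a,b\}$ with $b\ne a$ and $\eta_b>0$. Let $b_1,\dots,b_j$ be their other servers, listed with repetition, and let $\mathcal B$ be the set of these servers.

Let $\mathcal L$ consist of the chosen datasets and all datasets held by a server of $\mathcal B$ alone. Then $|\mathcal L|\le h^2\le L$. For $b\in\mathcal B$ we have $r_b-e_b=1-\eta_b\ge0$, so (12) gives
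$$r_a\ \ge\ j-\sum_{b\in\mathcal B}(1-\eta_b)\ \ge\ \sum_{i=1}^j\eta_{b_i}.$$
Choosing the largest terms shows that the sum of $\eta_b$, over all datasets shared by $a$ with exactly one other server $b$, is at most $(M/h)r_a$. Summing over $a$,
$$\sum_bp_b\eta_b\le\frac{MR}{h}. \tag{16}$$

Let $K_1$ and $K_2$ be the numbers of datasets with $t_k=1$ and $t_k=2$. Summing (15) and using (16) gives
$$\left(1+\frac2h\right)MR\ \ge\ \lambda K_1+2K_2 .$$
The affine function $\varphi(x)=\lambda-(x-1)(\lambda-2)$ agrees with $\psi$ on $[1,2]$. Since $\lambda\ge4$, it is decreasing and is nonpositive for $x\ge3$. Therefore
$$\lambda K_1+2K_2\ \ge\ \sum_k\varphi(t_k)\ \ge\ K\psi(\nu).$$
This completes the proof of Theorem 3. ∎

**Remark 2.** The condition $q\ge K$ is used only to obtain a demand in which every $L$ columns are independent. Some condition on the field is necessary. For fixed $q$ there are at most $q^L$ distinct columns, and grouping equal columns makes both $N$ and $R$ at most $K/M+q^L$. Over an infinite field, (12) holds for linear schemes by comparing ranks, so Theorem 3 holds for such schemes as well.

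## V. Tradeoff Between Rate and Number of Servers

We now combine Scheme 1 with the converse.

**Theorem 4.** *For all $L,M\ge1$ and $\epsilon\in(0,1)$, there is an integer $K^\star=K^\star(L,M,\epsilon)$ with the following property. For all $K\ge K^\star$, all prime powers $q\ge K$ and all $N\ge K/M$,*
$$\frac{\psi(\nu)}{1+2/\lfloor\sqrt\lambda\rfloor}\ \le\ \frac MK\,R^*(K,L,M,N)\ \le\ \psi(\nu)+\epsilon , \tag{17}$$
*where $\nu=NM/K$ and $\psi$ is defined in (2). The upper bound holds over every field. It is attained by a linear scheme whose assignment does not depend on the demand.*

*Proof.* The lower bound is Theorem 3. For the upper bound, put $t^\star=1+\lceil3/\epsilon\rceil$ and $\nu'=\min\{\nu,t^\star\}$. Then $\psi(\nu')\le\psi(\nu)+\epsilon/3$.

For each $j\in[t^\star+1]$ there is a *block of type $j$*, consisting of $B_j$ datasets on $jB_j/M$ servers, with rate at most $(\psi(j)+\epsilon/3)B_j/M$ for every demand. For $j\ge2$, this is Theorem 1 with $\epsilon/(3j)$ in place of $\epsilon$. For $j=1$, take $B_1=M$ and a single server that sends either its $M$ outputs or its $L$ partial sums, whichever are fewer. Let $T$ be a common multiple of the packet numbers of these blocks.

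Write $\nu'=t+\theta$, with $t$ an integer and $0\le\theta<1$. Use $\lfloor(1-\theta)K/B_t\rfloor$ blocks of type $t$ and $\lfloor\theta K/B_{t+1}\rfloor$ blocks of type $t+1$. This leaves $K'<B_t+B_{t+1}$ datasets.

The blocks fill whole servers and occupy at most $\nu'K-K'$ of the $NM$ available places. Each remaining dataset can therefore be placed on a server outside the blocks and sent uncoded. The user adds all contributions, and
$$R\le\left(\psi(\nu')+\frac\epsilon3\right)\frac KM+K' .$$
This is at most $(\psi(\nu)+\epsilon)K/M$ once $K\ge6M\max_jB_j/\epsilon$. ∎

Taking $\nu=t$ and using (11) gives the following.

**Corollary 1.** *Fix $L$, $M$, an integer $t\ge2$ and $\epsilon\in(0,1)$. For all sufficiently large multiples $K$ of $M$ and all prime powers $q\ge K$,*
$$\frac{\lambda}{\lambda+2}\cdot\frac t{t-1}\ \le\ \frac MK\,R^*\!\left(K,L,M,\frac{tK}M\right)\ \le\ \frac t{t-1}+\epsilon .$$

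**Remark 3.** In this regime, comparison with (1) shows the price of the restrictions in [1]. With only $2K/M$ servers, Scheme 1 improves on the worst-case rate of every linear scheme without subpacketization, using any number of servers, by a factor of at least $\lambda/(6+3\epsilon)$. Once subpacketization is allowed, (17) shows that nonlinear coding and demand-dependent assignments bring no further gain in the limit $\lambda\to\infty$.

## VI. Conclusions

For fields of size at least $K$, the optimal rate of linearly separable computation is asymptotic to $\psi(NM/K)\,K/M$, as first the library size and then $\min\{L,M\}$ grow. With $t\ge2$ copies of each dataset, each server needs to send only about $1/(t-1)$ of an output, however many functions are requested, provided the library is large enough. The gain comes from combining subpacketization with an assignment whose local checks add up to a deep hierarchy of further checks.

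Three questions remain open. The first is how small the library and the subpacketization can be. Theorem 2 gives polynomial gains for libraries of polynomial size, but we do not know whether such libraries can approach $\psi$. The second is the exact limit for fixed $L$ and $M$, where (17) leaves a gap. The third is the corresponding tradeoff with stragglers, since the cancellation in (6) uses every server of a cell.
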